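# A Proof by Substitution for the Mixed-Integer Formulation of Problems over Graphs of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcucci showed that every optimization problem over a Graph of Convex Sets (GCS) is modeled exactly by a small mixed-integer convex program. His proof goes through two nonconvex programs, a constraint-generation lemma, and the convexity of a cone. We prove the theorem without any of these. Once the binary variables are fixed, each auxiliary variable is determined by an equation already in the program, and substituting its value leaves the GCS problem itself. The argument uses no lemma, proves both directions at once, and holds for arbitrary constraint sets. The same substitution gives the extension to unbounded sets and nonlinear objectives. We also supply a constraint that the original statement needs when the graph has isolated vertices.

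**Keywords.** Graphs of convex sets · Mixed-integer convex optimization · Perspective formulation

## 1 Introduction

An optimization problem over a Graph of Convex Sets (GCS) involves two simultaneous decisions:

> *Choose an admissible subgraph, and place a point at each of its vertices, so that the constraints of the chosen vertices and edges hold and their total cost is least.*

The main theorem of Marcucci [4, Theorem 1] states that any such problem is equivalent to an explicit Mixed-Integer Convex Program (MICP). This theorem underlies the formulations in [4] for paths, tours, arborescences, assignments, and matchings.

Here we give a shorter proof. The MICP has a variable $z_v$ for each vertex $v$, and a copy $z_v^e$ for each edge $e$ at $v$. Two constraints tie the copy to the original. When the subgraph is fixed, one of the two is an equation that determines $z_v^e$, and substituting it into the other gives the constraint of vertex $v$. Eliminating the copies therefore turns the MICP into the GCS problem. An elimination is reversible, so no separate converse is needed.

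### 1.1 Related works

We first describe the proof being simplified, and then the earlier uses of the ideas that we keep.

#### 1.1.1 General GCS problems

The simplest earlier proof that we know for arbitrary admissible subgraphs is in [4, Section 4], which builds on the thesis [3]. It is elementary, and has five steps.

1. The GCS problem is rewritten as a nonconvex program with products of binary and continuous variables.
2. A change of variables, an identity between the binary variables, and the removal of the original continuous variables give a second nonconvex program, with a bilinear constraint.
3. A constraint-generation lemma shows that the MICP is a relaxation of this second program.
4. The vertex constraints of the second program are recovered by adding pairs of MICP constraints. This step uses convexity.
5. The bilinear constraint is recovered by distinguishing selected from unselected edges.

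The paragraph labeled as the proof in [4] is step 5, and it relies on the other four. Our proof borrows the case distinction of step 5 and the two equations it produces. Our contribution is to observe that using these equations to eliminate variables makes steps 1 to 4 unnecessary.

#### 1.1.2 Paths and tours

Verifying a formulation by fixing its binary variables is a standard strategy. Marcucci, Umenberger, Parrilo, and Tedrake use it for shortest paths in a GCS [5, Section 5.3], and Philip, Ren, Rathinam, and Choset use it for a moving-target tour problem [7, Theorem 1]. These proofs are the closest in spirit to ours. They concern different programs, and match the copies of a vertex variable through flow conservation along consecutive edges. A general subgraph offers no such conservation law.

#### 1.1.3 Linearization and perspective formulations

When a vertex is always selected and its set is an interval, the two constraints on each copy are the linearization of Glover [2], or equivalently the envelope of McCormick [6]. The use of homogenization to model a choice between convex sets is also classical; see, e.g., Ceria and Soares [1].

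### 1.2 Outline

Section 2 sets the notation. Section 3 contains the theorem and its complete proof. Sections 4 and 5 cover the two variants considered in [4], and are not needed for Section 3. Section 6 concludes.

## 2 Problem statement

Let $G=(\mathcal V,\mathcal E)$ be a finite graph, directed or not. We write $e=[v,w]$ for an edge and $\delta_v$ for the set of edges at $v$. A subgraph $H=(\mathcal W,\mathcal F)$ always contains both ends of each of its edges.

A vertex $v$ carries a set $\mathcal X_v\subseteq\mathbb R^{n_v}$ and a function $f_v:\mathbb R^{n_v}\to\mathbb R$. An edge $e=[v,w]$ carries a set $\mathcal X_e\subseteq\mathbb R^{n_v+n_w}$ and a function $f_e:\mathbb R^{n_v+n_w}\to\mathbb R$. For a family $\mathcal H$ of admissible subgraphs, the *GCS problem* is

$$
\begin{aligned}
\text{minimize}\quad & \sum_{v\in\mathcal W} f_v(x_v)+\sum_{e=[v,w]\in\mathcal F} f_e(x_v,x_w)\\
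\text{subject to}\quad & H=(\mathcal W,\mathcal F)\in\mathcal H,\\
& x_v\in\mathcal X_v, && v\in\mathcal W,\\
& (x_v,x_w)\in\mathcal X_e, && e=[v,w]\in\mathcal F.
\end{aligned}
\tag{1}
$$

Optimal values are infima, and equal $+\infty$ for infeasible problems. We call a subgraph, or a binary vector, *optimal* if it is part of an optimal solution.

The incidence vector $y^H\in\{0,1\}^{\mathcal V\cup\mathcal E}$ has its ones at the vertices and edges of $H$. The family $\mathcal H$ is described by a polytope $\mathcal Y$, whose set $\mathcal Y^{\rm bin}$ of binary points satisfies

$$
\mathcal Y^{\rm bin}=\{y^H:H\in\mathcal H\}. \tag{2}
$$

## 3 Correctness of the base mixed-integer convex formulation

As in [4, Theorem 1], the costs in this section are linear.

**Assumption 1 (Linear objectives).** Every vertex has $f_v(x_v)=c_v^\top x_v$ and every edge has $f_e(x_v,x_w)=c_e^\top(x_v,x_w)$, for given vectors $c_v$ and $c_e$.

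That theorem also takes the sets $\mathcal X_v$ and $\mathcal X_e$ to be compact and convex. We will not use either property, although we keep the name MICP.

### 3.1 Homogenization

**Definition 1 (Homogenization).** For $\mathcal X\subseteq\mathbb R^n$, let
$$
\tilde{\mathcal X}=\{(z,y)\in\mathbb R^{n+1}: y\ge0,\ z\in y\mathcal X\}.
$$

Here $0\mathcal X=\{0\}$, which we take as a convention if $\mathcal X$ is empty. For $y=0$ and $y=1$, the definition reads

$$
(z,0)\in\tilde{\mathcal X}\iff z=0,
\qquad\qquad
(z,1)\in\tilde{\mathcal X}\iff z\in\mathcal X. \tag{3}
$$

### 3.2 Elimination of the auxiliary variables

**Theorem 1 (MICP correctness).** *Under Assumption 1 and condition (2), consider the following program in the variables $y$ and $z_v,z_v^e\in\mathbb R^{n_v}$:*

$$
\begin{aligned}
\text{minimize}\quad & \sum_{v\in\mathcal V}c_v^\top z_v+\sum_{e=[v,w]\in\mathcal E}c_e^\top(z_v^e,z_w^e) && && \text{(4a)}\\
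\text{subject to}\quad & y\in\mathcal Y^{\rm bin}, && && \text{(4b)}\\
& (z_v^e,y_e)\in\tilde{\mathcal X}_v, && v\in\mathcal V,\ e\in\delta_v, && \text{(4c)}\\
& (z_v-z_v^e,\ y_v-y_e)\in\tilde{\mathcal X}_v, && v\in\mathcal V,\ e\in\delta_v, && \text{(4d)}\\
& (z_v^e,z_w^e,y_e)\in\tilde{\mathcal X}_e, && e=[v,w]\in\mathcal E, && \text{(4e)}\\
& (z_v,y_v)\in\tilde{\mathcal X}_v, && v\in\mathcal V,\ \delta_v=\emptyset. && \text{(4f)}
\end{aligned}
$$

*Problems (1) and (4) have equal optimal values. The optimal vectors $y$ of (4) are exactly the incidence vectors of the optimal subgraphs of (1). For each such subgraph $(\mathcal W,\mathcal F)$, the optimal choices of $(x_v)_{v\in\mathcal W}$ are exactly those of $(z_v)_{v\in\mathcal W}$.*

If $G$ has no isolated vertex, then (4f) is void and (4) is precisely the program in [4, Theorem 1]. Example 1 below explains why (4f) is needed otherwise.

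*Proof.* By (2), choosing $y$ in (4b) is the same as choosing $H=(\mathcal W,\mathcal F)\in\mathcal H$. Fix this choice. For $e\in\delta_v$, we have $y_e=y_v=1$ if $e\in\mathcal F$, and $y_e=0$ otherwise. By (3), constraints (4c) and (4d) thus amount to one equation and one inclusion:

$$
\begin{array}{lll}
e\in\mathcal F: \quad & z_v^e=z_v,\quad & (z_v^e,\ y_v)\in\tilde{\mathcal X}_v,\\[2pt]
e\notin\mathcal F: & z_v^e=0, & (z_v-z_v^e,\ y_v)\in\tilde{\mathcal X}_v.
\end{array}
$$

Use the equations to eliminate every $z_v^e$ from the program.

- In both rows, the inclusion becomes $(z_v,y_v)\in\tilde{\mathcal X}_v$, which is also what (4f) requires of isolated vertices. It says that $z_v\in\mathcal X_v$ for $v\in\mathcal W$, and $z_v=0$ for $v\notin\mathcal W$.
- Constraint (4e) becomes $(z_v,z_w)\in\mathcal X_e$ for $e\in\mathcal F$, and $0=0$ for $e\notin\mathcal F$.
- The objective becomes $\sum_{v\in\mathcal W}c_v^\top z_v+\sum_{e=[v,w]\in\mathcal F}c_e^\top(z_v,z_w)$.

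What is left is problem (1) for the subgraph $H$, with $x_v$ renamed $z_v$. Since this holds for every $H\in\mathcal H$, all three claims follow. ∎

**Example 1.** Let $G$ have one vertex $v$ and no edges, with $\mathcal H=\{G\}$, $\mathcal X_v=[0,1]$, and $c_v=1$. Problem (1) has value $0$. Without (4f), nothing constrains $z_v$, and (4) has value $-\infty$. The statement in [4] therefore tacitly assumes that every vertex has an incident edge. This assumption enters in step 4 of Section 1.1.1.

**Remark 1.** The constraints that [4, Lemma 1] generates to strengthen the MICP can now be justified after the fact. The proof shows that every feasible point of (4) satisfies $(z_v^e,y_e)=y_e(z_v,y_v)$ and $(z_v,y_v)=y_v(z_v,y_v)\in\tilde{\mathcal X}_v$. Hence, for any scalars $a$ and $b_e$,
$$
a(z_v,y_v)+\sum_{e\in\delta_v}b_e(z_v^e,y_e)=\Big(ay_v+\sum_{e\in\delta_v}b_ey_e\Big)(z_v,y_v).
$$
The left-hand side thus lies in $\tilde{\mathcal X}_v$ when the scalar factor on the right is nonnegative, and vanishes when that factor is zero.

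## 4 Nonnegative objective functions

For nonnegative costs, [4] allows (2) to be weakened. Each point of $\mathcal Y^{\rm bin}$ must still be the incidence vector of a subgraph, but beyond this one only asks that

$$
\mathcal Y^{\rm bin}+\mathbb Z_{\ge0}^{\mathcal V\cup\mathcal E}=\{y^H:H\in\mathcal H\}+\mathbb Z_{\ge0}^{\mathcal V\cup\mathcal E}. \tag{5}
$$

**Corollary 1 (Relaxed incidence condition).** *In Theorem 1, replace (2) with the condition above, and let each objective function be nonnegative on its constraint set. Then (1) and (4) have equal optimal values. Every optimal solution of either problem gives an optimal solution of the other after deleting some, possibly none, of the selected vertices and edges. If $H\in\mathcal H$ and $y^H\in\mathcal Y^{\rm bin}$, then $H$ is optimal if and only if $y^H$ is.*

Deletions cannot be avoided in general. For instance, the shortest-path MICP may return a path together with a disjoint cycle of zero cost.

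*Proof.* Let $\mathcal H'$ be the family of subgraphs encoded by $\mathcal Y^{\rm bin}$. Theorem 1 identifies (4) with problem (1) over $\mathcal H'$. By (5), each member of either family contains a member of the other. Restricting a feasible solution to such a smaller subgraph keeps it feasible and removes only nonnegative cost terms. This gives the first two claims. The third holds because the two problems have equal optimal values and coincide once a subgraph in $\mathcal H\cap\mathcal H'$ is fixed. ∎

## 5 Unbounded constraint sets and nonlinear objective functions

We now turn to the extension in [4, Section 7]. The recession cone of a nonempty closed convex set $\mathcal X$ is
$$
\mathcal X^\infty=\{z: x+\lambda z\in\mathcal X\text{ for all }x\in\mathcal X,\ \lambda\ge0\}.
$$
We call a function $f$ *superlinear on* $\mathcal X$ if $f(\lambda z)/\lambda\to\infty$ as $\lambda\to\infty$, for every nonzero $z\in\mathcal X^\infty$.

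**Assumption 2 (Superlinear vertex objectives).** All constraint sets are nonempty, closed, and convex. All objective functions are convex, and each $f_v$ is superlinear on $\mathcal X_v$.

### 5.1 Homogenization of epigraphs

The following standard facts, proved in Appendix A, take the place of (3).

**Lemma 1 (Slices of a homogenized epigraph).** *Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, closed, and convex, and let $f:\mathbb R^n\to\mathbb R$ be convex. Let $\mathcal K$ be the closure of the homogenization of $\{(x,s):x\in\mathcal X,\ s\ge f(x)\}$.*

- *(a) $(z,t,1)\in\mathcal K$ if and only if $z\in\mathcal X$ and $t\ge f(z)$.*
- *(b) $(0,t,0)\in\mathcal K$ if and only if $t\ge0$.*
- *(c) If $f$ is superlinear on $\mathcal X$ and $(z,t,0)\in\mathcal K$, then $z=0$.*

We write $\mathcal K_v$ and $\mathcal K_e$ for the cones obtained in this way from $(\mathcal X_v,f_v)$ and $(\mathcal X_e,f_e)$.

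### 5.2 Correctness of the epigraph formulation

**Theorem 2 (Epigraph MICP correctness).** *Under Assumption 2 and condition (2), the conclusions of Theorem 1 hold for the following program, which has additional scalar variables $t_v$, $t_e$, and $t_v^e$:*

$$
\begin{aligned}
\text{minimize}\quad & \sum_{v\in\mathcal V}t_v+\sum_{e\in\mathcal E}t_e && && \text{(6a)}\\
\text{subject to}\quad & y\in\mathcal Y^{\rm bin}, && && \text{(6b)}\\
& (z_v^e,t_v^e,y_e)\in\mathcal K_v, && v\in\mathcal V,\ e\in\delta_v, && \text{(6c)}\\
& (z_v-z_v^e,\ t_v-t_v^e,\ y_v-y_e)\in\mathcal K_v, && v\in\mathcal V,\ e\in\delta_v, && \text{(6d)}\\
& (z_v^e,z_w^e,t_e,y_e)\in\mathcal K_e, && e=[v,w]\in\mathcal E, && \text{(6e)}\\
& (z_v,t_v,y_v)\in\mathcal K_v, && v\in\mathcal V,\ \delta_v=\emptyset. && \text{(6f)}
\end{aligned}
$$

Apart from (6f), this is the program in [4, Section 7.2].

*Proof.* Fix $y=y^H$ with $H=(\mathcal W,\mathcal F)\in\mathcal H$. For $e\in\delta_v$, replace the variable $t_v^e$ with $r_v^e$, defined as $t_v-t_v^e$ if $e\in\mathcal F$ and as $t_v^e$ otherwise. By Lemma 1(b) and (c), constraints (6c) and (6d) read

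$$
\begin{array}{llll}
e\in\mathcal F:\quad & z_v^e=z_v,\quad & r_v^e\ge0,\quad & (z_v^e,\ t_v-r_v^e,\ y_v)\in\mathcal K_v,\\[2pt]
e\notin\mathcal F: & z_v^e=0, & r_v^e\ge0, & (z_v-z_v^e,\ t_v-r_v^e,\ y_v)\in\mathcal K_v.
\end{array}
$$

Eliminating $z_v^e$ turns both inclusions into $(z_v,t_v-r_v^e,y_v)\in\mathcal K_v$. By Lemma 1, this bounds $t_v-r_v^e$ only from below. Since $r_v^e$ occurs nowhere else, we may set it to zero. Every vertex, isolated or not, is now subject to $(z_v,t_v,y_v)\in\mathcal K_v$. By Lemma 1 again, the remaining constraints are:

- $z_v\in\mathcal X_v$ and $t_v\ge f_v(z_v)$ for $v\in\mathcal W$;
- $z_v=0$ and $t_v\ge0$ for $v\notin\mathcal W$;
- $(z_v,z_w)\in\mathcal X_e$ and $t_e\ge f_e(z_v,z_w)$ for $e=[v,w]\in\mathcal F$;
- $t_e\ge0$ for $e\notin\mathcal F$.

Minimizing (6a) over the variables $t_v$ and $t_e$ sets each to its lower bound, and leaves problem (1) for the subgraph $H$. ∎

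Under Assumption 2, Corollary 1 also holds for program (6), with the same proof.

## 6 Conclusions

For each fixed subgraph, the MICP of [4] is the GCS problem together with some variables that its own equations determine. Correctness therefore follows from one substitution. Convexity and constraint generation remain important for solving the program and tightening its relaxation, but Theorem 1 does not depend on them.

The substitution treats each vertex–edge pair separately, and never uses the fact that an edge has two ends. The proof thus applies unchanged to hypergraphs, an extension suggested in [4], if the cost and constraint of each hyperedge $e$ are written in terms of the copies $(z_v^e)_{v\in e}$.

## Appendix A: Proof of Lemma 1

We use the following result [8, Theorem 8.2]: if $\mathcal C$ is a nonempty closed convex set, then the closure of $\tilde{\mathcal C}$ is $\tilde{\mathcal C}\cup(\mathcal C^\infty\times\{0\})$.

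It applies to $\mathcal C=\{(x,s):x\in\mathcal X,\ s\ge f(x)\}$, which is closed because a finite convex function is continuous. This gives (a). It also shows that $(z,t,0)\in\mathcal K$ if and only if $(z,t)\in\mathcal C^\infty$, that is,
$$
z\in\mathcal X^\infty\quad\text{and}\quad f(x+\lambda z)\le f(x)+\lambda t\quad\text{for all }x\in\mathcal X,\ \lambda\ge0.
$$
For $z=0$ this reduces to $t\ge0$, which is (b). For (c), fix $x\in\mathcal X$. Convexity and the last inequality give
$$
f(\lambda z)\le\tfrac12f(x+2\lambda z)+\tfrac12f(-x)\le\tfrac12f(x)+\tfrac12f(-x)+\lambda t.
$$
Hence $f(\lambda z)/\lambda$ is bounded above as $\lambda\to\infty$. Since $z\in\mathcal X^\infty$, superlinearity forces $z=0$. ∎
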